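\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\RP}{\mathcal R_{\textup P}}
\newcommand{\qg}{q_{\textup{GD}}}
\newcommand{\qo}{q_{\textup{OPT}}}
\newcommand{\op}[1]{\|#1\|_{\textup{op}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\title{The Exact Price of Privacy for Gradient Descent\\ on Any Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private gradient descent (DP-GD) is known to match non-private training on over-parameterized random features when there is a surplus of samples. We determine what happens when the surplus runs out, for all architectures at once. We consider $n$ samples from a noisy Gaussian single-index model in dimension $d$, with an arbitrary link. The Gaussian privacy parameter $\mu$ tends to zero, as it does whenever $\varepsilon$ is constant and $\delta\le1/n$, and $n\mu$ is proportional to $d$. We compute the exact limit of the smallest test error that DP-GD can reach, over all models of any size and all losses, optimizers and schedules. It is given by a one-dimensional integral, and a single neuron attains it. We also compute the exact optimum over all algorithms with the same privacy curve, up to a negligible $\delta$. The two limits coincide for probit classification. For linear regression, DP-GD needs more samples, by a factor that diverges as the label noise vanishes. For phase retrieval, DP-GD learns nothing at any fixed value of $n\mu/d$, while the optimal excess risk tends to zero as this ratio grows.
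\end{abstract}

\section{Introduction}

Differential privacy limits what a trained model can reveal about any one training sample \cite{DMNS}. In deep learning it is usually enforced by DP-GD or its stochastic version \cite{Abadi}, which clip the per-sample gradients and add Gaussian noise to their sum. One must then choose a model, and the available advice is conflicting. Worst-case bounds deteriorate with the number of parameters $p$ \cite{BST}, and linear models on fixed features can beat networks trained end to end \cite{TB}. Yet large networks do well when they are carefully tuned \cite{De}.

Bombari and Mondelli \cite{BM} proved that size need not hurt. They consider random features with input dimension $d$ and $d\ll n\ll d^{3/2}$ samples. If $n\varepsilon\gg d$ up to logarithms, then $(\varepsilon,\delta)$-private DP-GD has the test error of ordinary gradient descent up to $o(1)$, even for very large $p$. Their explanation is a surplus of samples: about $d$ of them suffice for learning, and the rest pay for privacy. They leave open how DP-GD behaves where the learning curve drops and there is no surplus.

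That is the regime in which the choice of the model could matter. What is the price of privacy there? Can a larger or better architecture lower it? How much of it is due to privacy, and how much to DP-GD? Answering these questions requires lower bounds that hold for every architecture and are sharp in the constants, since all the errors involved are of constant order.

\subsection{Main contribution}

We answer the three questions for Gaussian single-index models. Privacy is measured by the parameter $\mu$ of Gaussian differential privacy, which for DP-GD is of order $\varepsilon/\sqrt{\log(1/\delta)}$. The simplest case of our results is the following.

\begin{informal}[informal, linear regression]
Let $y=x^\top\theta+\N(0,\sigma^2)$, with $x\sim\N(0,I_d)$ and $\theta$ uniform on the unit sphere. Let $\mu\to0$ and $n\mu/(2d)\to\lambda$. The smallest achievable excess risk converges to the solution $\mathcal R$ of
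\begin{align}
\sigma^2\Big(\frac1{\mathcal R}-1\Big)+\log\frac1{\mathcal R}&=\frac{2\lambda^2}{\pi}&&\text{for DP-GD on any architecture,}\label{eq:lin1}\\
\sigma^2\Big(\frac1{\mathcal R}-1\Big)&=\frac{2\lambda^2}{\pi}&&\text{for arbitrary private algorithms.}\label{eq:lin2}
\end{align}
\end{informal}

Theorems \ref{thm:gd} and \ref{thm:opt} give both formulas for every link. The link enters through one nondecreasing function $\kappa(q)$. This is the signal carried by a clipped gradient when the learner's estimate has squared correlation $q$ with $\theta$. DP-GD evaluates each gradient at a point that is already private, so it collects signal at the rate $\kappa(q)$ of its current estimate. An optimal algorithm works at an accurate estimate that it never releases, and so it has the rate $\kappa(1)$ throughout. No number of parameters closes this gap.

The main difficulty is the lower bound for DP-GD. A large model can make arbitrary adaptive queries, reuse the data arbitrarily often, and overfit them. We handle this with a variational approximation of the likelihood of the entire run. Its error is $O(n\mu^2)=o(d)$, whatever the number of steps and parameters.

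Section \ref{sec:related} reviews earlier work. Sections \ref{sec:dpgd} and \ref{sec:main} define the algorithms and state the results, and Section \ref{sec:examples} evaluates them on examples. The proofs are in Sections \ref{sec:proof1} and \ref{sec:proof2}, with auxiliary lemmas in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Rates.} Dimension-free upper bounds for DP-GD on generalized linear models appear in \cite{Song}, and for random features in \cite{BM}. Lower bounds for private regression come from fingerprinting \cite{BUV} and from the score attack of Cai, Wang and Zhang \cite{CWZ1,CWZ2}. They identify the scale $n\varepsilon\asymp d$ up to constants and logarithms. The lower bound in Theorem \ref{thm:opt} is a score attack in which no constant is lost.

\paragraph{Exact asymptotics.} The closest results analyze particular algorithms when $n\asymp d$. Dwork, Tankala and Zhang \cite{DTZ} compute the errors of output perturbation, objective perturbation and noisy stochastic gradient descent. Bombari, Seroussi and Mondelli \cite{BSM} describe one-pass private linear regression by differential equations, and show the benefit of aggressive clipping. Sakata and Tanzawa \cite{ST} treat the Lasso. In another direction, the Gaussian mechanism is asymptotically optimal among additive-noise mechanisms for a given query \cite{WBP}. To our knowledge, the exact optimal risk over all architectures, or over all private algorithms, was not known in our regime even for linear regression.

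\paragraph{Limits of learning without privacy.} For single-index models, the Bayes error is computed in \cite{Barbier}, the optimal error of first-order methods in \cite{CMW}, and the threshold for phase retrieval in \cite{MM}. Our two theorems are private counterparts of the first two results. Our formula for DP-GD resembles the equation of optimal online learning \cite{KC}, with the $L^1$ norm of a score in place of its $L^2$ norm. That $L^1$ norm is familiar from robust statistics \cite{Hampel} and local privacy \cite{DR}. Abbe and Sandon \cite{AS} prove that noisy gradient descent fails on certain hard classes for every architecture. Here the task is learnable, and we need the exact error.

\paragraph{Techniques.} Lemma \ref{lem:run} is a finite-difference form of the van Trees inequality \cite{GL}, and Lemma \ref{lem:subspace} plays the role of a pinning lemma \cite{Mon}. The algorithm of Theorem \ref{thm:opt} perturbs a bounded-influence estimator \cite{AM} and uses propose-test-release \cite{DL}. Its weights follow the idea of the stable filters of \cite{Friendly,BHS}, with a logarithmic cutoff that preserves the leading constant.

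\section{Differentially Private Gradient Descent}\label{sec:dpgd}

Two datasets are adjacent if one is obtained from the other by replacing a sample. Let $\Phi$ be the standard normal distribution function.

\begin{definition}
An algorithm $\mathcal A$ is $(\mu,\delta)$-GDP if, for all adjacent $S,S'$ and all events $E$,
\[
\mathbb P(\mathcal A(S)\in E)\le\Phi\big(\Phi^{-1}(\mathbb P(\mathcal A(S')\in E))+\mu\big)+\delta .
\]
\end{definition}

The case $\delta=0$ is $\mu$-Gaussian differential privacy \cite{DRS}. Adding $\N(0,\Delta^2I/\mu^2)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\mu$-GDP. The values of $\mu^2$ add under composition, even when they are chosen adaptively under a fixed total \cite{SmT}.

\begin{definition}[DP-GD on an arbitrary model]\label{def:gd}
Let $z_i=(x_i,y_i)$, $i\le n$, be the samples, and let $T,p$ be any integers. At step $t\le T$, using its own randomness and $Y_1,\dots,Y_{t-1}$, the algorithm chooses $c_t\ge0$ and a measurable map $g_t:\R^d\times\R\to\R^p$ with $\sup_z|g_t(z)|\le c_t$. It then observes
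\[
Y_t=\sum_{i=1}^ng_t(z_i)+Z_t,\qquad Z_t\sim\N(0,I_p)\ \text{independent}.
\]
It has budget $\mu$ if $\sum_tc_t^2\le\mu^2/4$ always. Its output is any randomized function of $Y=(Y_1,\dots,Y_T)$.
\end{definition}

Such an algorithm is $\mu$-GDP. Usual DP-GD takes $g_t$ to be the clipped gradient at the current weights, divided by the noise level. The definition thus allows any architecture, initialization, loss, preconditioner, momentum, and clipping or noise schedule. As in \cite{BM}, each step uses the full batch. Their algorithm has $\mu=\varepsilon/\sqrt{8\log(1/\delta)}$, so $\mu\to0$ in the standard regime of constant $\varepsilon$ and $\delta\le1/n$.

\section{Main results}\label{sec:main}

\begin{assumption}[Data distribution]\label{ass:data}
The vector $\theta$ is uniform on the unit sphere of $\R^d$. Given $\theta$, the samples are independent copies of $(x,y)$, where
\[
x\sim\N(0,I_d),\qquad u=x^\top\theta+\sigma\zeta,\qquad y\sim P_{\textup{out}}(\cdot\mid u),
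\]
and $\zeta\sim\N(0,1)$ is independent of $x$. The number $\sigma>0$ and the Markov kernel $P_{\textup{out}}$ (the link) are fixed and known, and $\E y^2<\infty$.
\end{assumption}

Let $h_j$ be the orthonormal Hermite polynomials, and write $f_\theta(x)=\E[y\mid x]=\sum_jf_jh_j(x^\top\theta)$. The excess population risk of a predictor $\hat f$ under the square loss is $\RP(\hat f)=\E_x(\hat f(x)-f_\theta(x))^2$. Define
\[
F(q)=\sum_{j\ge0}f_j^2q^j,\qquad \mathcal E(q)=F(1)-F(q).
\]
For a unit vector $\hat\theta$, the predictor $\hat f=\sum_jf_jq^{j/2}h_j(x^\top\hat\theta)$ satisfies
\begin{equation}\label{eq:plug}
\RP(\hat f)=F(1)-2F(\sqrt q\,\hat\theta^\top\theta)+F(q),
\end{equation}
which equals $\mathcal E(q)$ when $\hat\theta^\top\theta=\sqrt q$.

\begin{assumption}[Scaling and privacy budget]\label{ass:scale}
As $d\to\infty$,
\[
\mu\to0,\qquad \frac{n\mu}{2d}\to\lambda\in(0,\infty),\qquad \delta\le\frac1n,\qquad \log(1/\delta)=O(\log d).
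\]
\end{assumption}

Thus $n$ is polynomial in $d$ and $n/d\to\infty$. Without privacy one can then achieve $\RP\to0$, for instance with the estimator of Section \ref{sec:alg} before the noise is added. So $\RP$ measures the price of privacy alone.

For $q\in[0,1]$ put $s_q^2=\sigma^2+1-q$. Let $G_0,G_1$ be independent standard Gaussians and draw $y$ from $P_{\textup{out}}(\cdot\mid\sqrt q\,G_0+s_qG_1)$. Define
\begin{equation}\label{eq:kappa}
\kappa(q)=\frac1{s_q}\,\E\big|\E[G_1\mid y,G_0]\big| .
\end{equation}
This function is continuous and nondecreasing (Lemma \ref{lem:kappa}). Define $\qg,\qo\in[0,1)$ by
\begin{equation}\label{eq:curves}
\int_0^{\qg}\frac{\mathrm dq}{(1-q)^2\kappa(q)^2}=\lambda^2,
\qquad\qquad
\frac{\qo}{1-\qo}=\lambda^2\kappa(1)^2,
\end{equation}
with $\qg=0$ if $\kappa(0)=0$. Below, an algorithm outputs a unit vector $\hat\theta$ and a predictor $\hat f$, and ``with high probability'' means with probability tending to one.

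\begin{theorem}[DP-GD on any architecture]\label{thm:gd}
Let Assumptions \ref{ass:data} and \ref{ass:scale} hold, and fix $\eta>0$.
\begin{enumerate}
\item[(a)] Every algorithm of Definition \ref{def:gd} with budget $\mu$ satisfies, with high probability,
\[
(\hat\theta^\top\theta)^2\le\qg+\eta,\qquad \RP(\hat f)\ge\mathcal E(\qg)-\eta .
\]
There is no restriction on $T$, on $p$, or on the amount of computation.
\item[(b)] There is such an algorithm with $p=d$ and $T=O(1)$ that satisfies, with high probability, $(\hat\theta^\top\theta)^2\ge\qg-\eta$ and $\RP(\hat f)\le\mathcal E(\qg)+\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[All private algorithms]\label{thm:opt}
Let Assumptions \ref{ass:data} and \ref{ass:scale} hold, and fix $\eta>0$.
\begin{enumerate}
\item[(a)] Every $(\mu,\delta)$-GDP algorithm has $\E(\hat\theta^\top\theta)^2\le\qo+o(1)$. None achieves $\RP(\hat f)\le\mathcal E(\qo)-\eta$ with high probability.
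\item[(b)] There is a $(\mu,\delta)$-GDP algorithm that satisfies, with high probability, $(\hat\theta^\top\theta)^2\ge\qo-\eta$ and $\RP(\hat f)\le\mathcal E(\qo)+\eta$.
\end{enumerate}
\end{theorem}

By \eqref{eq:curves}, $\qg=\qo$ if and only if $\kappa(0)=\kappa(1)$. Moreover, suppose that $\kappa(0)>0$ and $f_\theta$ is not constant. Then both limiting risks are positive for every $\lambda$, and both vanish as $\lambda\to\infty$. In this model, therefore, privacy is free exactly when $n\mu\gg d$. This is the condition of \cite{BM} without its factor $\log^5n$.

\section{Examples}\label{sec:examples}

\paragraph{Linear regression.} For $y=u$ we have $\kappa(q)^2=2/(\pi s_q^2)$ and $\mathcal E(q)=1-q$, which gives \eqref{eq:lin1} and \eqref{eq:lin2}. To reach excess risk $\mathcal R$, DP-GD needs
\[
\Big(1+\frac{\log(1/\mathcal R)}{\sigma^2(1/\mathcal R-1)}\Big)^{1/2}
\]
times as many samples as the best private algorithm. At $\mathcal R=0.1$, this factor is about $1.1$ for $\sigma=1$, about $5$ for $\sigma=0.1$, and about $51$ for $\sigma=0.01$. The optimal gradient uses only the sign of the residual. The aggressive clipping advocated in \cite{BSM} is therefore optimal here among all architectures.

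\paragraph{Classification.} For $y=\operatorname{sign}(u)$, a noisy version of the synthetic task of \cite{BM}, we have $\kappa(q)^2=2/(\pi(1+\sigma^2))$ for all $q$. DP-GD is then optimal among all private algorithms.

\paragraph{Phase retrieval.} For $y=|u|$ we have $\kappa(0)=0<\kappa(1)$. The same holds for every informative link with $\E[u\mid y]=0$. At any fixed $\lambda$, no network trained by DP-GD does asymptotically better than a constant predictor. In contrast, $\qo>0$ for every $\lambda$, and $\qo\to1$ as $\lambda\to\infty$.

\section{Proof of Theorem \ref{thm:gd}}\label{sec:proof1}

\paragraph{Notation.} Put $\nu=\mu/2$ and $\gamma(q)=q/(1-q)$. Constants $C$ do not depend on $d,n,T,p$, nor on the parameters $\beta,\tau,K$ below unless a subscript says so. For $v\in\R^d$, $\mathcal P_v$ and $\E_v$ refer to one sample with $\theta$ replaced by $v$. The projectors onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The matrix $X$ has rows $x_i$. We write $\mathsf P_q(\cdot\mid a)$ for the law of $y$ when $u\sim\N(a,s_q^2)$. Its derivative in $a$ is a signed measure of mass zero, whose total variation norm we denote by $k_q(a)$. Then $\kappa(q)=\E\,k_q(\sqrt q\,G_0)$ by Lemma \ref{lem:kappa}.

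In part (a) we fix the internal randomness of the algorithm. We also set $g_t(x,y)=0$ when $|x|^2>2d$, which changes the run with probability $o(1)$.

\subsection{Technical outline}

We first summarize what the algorithm knows about $\theta$ by a subspace of bounded dimension.

\begin{lemma}\label{lem:subspace}
Let $(\mathcal F_t)$ be a finite filtration and $\beta\in(0,1)$. There are increasing $\mathcal F_t$-measurable subspaces $V_t$ of dimension at most $J=\lceil\beta^{-2}\rceil$ such that, with probability at least $1-\beta$, all the events
\[
\Omega_t=\big\{\op{P_{V_t}^\perp\E[\theta\theta^\top\mid\mathcal F_t]P_{V_t}^\perp}\le\beta\big\}
\]
hold. Put $q_t=|P_{V_t}\theta|^2$. If $\hat\theta$ and $\hat f$ are $\mathcal F_t$-measurable, then with probability at least $1-C\beta^{1/4}$,
\[
(\hat\theta^\top\theta)^2\le q_t+C\beta^{1/8},\qquad \RP(\hat f)\ge\mathcal E(q_t)-C\beta^{1/8}.
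\]
\end{lemma}

We use $\mathcal F_t=\sigma(Y_1,\dots,Y_{t-1})$ for $t\le T+1$. Fix $\bar q\in(\qg,1)$. Let $\Pi_t$ project onto $V_t+\operatorname{span}(\theta)$ if $q_t\le\bar q$, and onto $V_t$ otherwise. The dependence of the $t$-th query on the parameter is described by the matrix
\[
M_t(v)=\nabla_v\E_v[g_t]=\sigma^{-1}\E_v[g_t\,\zeta x^\top].
\]
Its derivative along $e$ is $\sigma^{-2}\E_v[g_t(\zeta^2-1)(x^\top e)x^\top]$. Together with Bessel's inequality, this gives
\begin{equation}\label{eq:M}
\|M_t(v)\|_F\le c_t/\sigma,\qquad \op{M_t(v)-M_t(v')}\le Cc_t|v-v'| .
\end{equation}
The next lemma improves the first bound, using that $g_t$ was chosen with only partial knowledge of $\theta$. Let $\bar\kappa(q)=\kappa(q)$ for $q\le\bar q$, and $\bar\kappa(q)=1/\sigma$ otherwise.

\begin{lemma}\label{lem:step}
We have $\|M_t(\theta)(I-\Pi_t)\|_F\le c_t\bar\kappa(q_t)+\epsilon_t$, where $\E[\epsilon_t^2\mid\mathcal F_t]\le C\sqrt\beta\,c_t^2$ on $\Omega_t$.
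\end{lemma}

The last lemma bounds the progress of the whole run by the sum of these quantities.

\begin{lemma}\label{lem:run}
For fixed $\beta$,
\[
\gamma(q_{T+1}\wedge\bar q)\le\mathcal I+o_{\mathbb P}(1),\qquad\text{where}\quad
\mathcal I=\frac{n^2}{d^2}\sum_{t\le T}\|M_t(\theta)(I-\Pi_t)\|_F^2 .
\]
\end{lemma}

Together, the two lemmas bound $\gamma$ by the solution of $\mathrm d\gamma/\mathrm d(\lambda^2)=\kappa^2$, which is the first equation in \eqref{eq:curves}. Section \ref{sec:conclude} makes this precise.

\subsection{Analysis of a single step}

\paragraph{Proof of Lemma \ref{lem:subspace}.} Start from $V=\{0\}$. At time $t$, while $\dim V<J$ and $P_V^\perp\E[\theta\theta^\top\mid\mathcal F_t]P_V^\perp$ has an eigenvalue above $\beta$, add a corresponding unit eigenvector to $V$. Call the result $V_t$, and call the added vectors $e_1,e_2,\dots$. Each satisfies $\E[(e_j^\top\theta)^2\mid\mathcal F_t]>\beta$ when it is added, and $\sum_j(e_j^\top\theta)^2\le1$. Their expected number is thus at most $1/\beta$, so the dimension reaches $J$ with probability at most $\beta$.

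Condition on $\mathcal F_t$ and suppose that $\Omega_t$ holds. Write $V=V_t$ and $\theta=\theta_V+\theta_\perp$, and let $\tilde\theta$ be an independent copy of $\theta$ under the conditional law. For every fixed $e$,
\begin{equation}\label{eq:spread}
\E(e^\top\theta_\perp)^2\le\beta|e|^2,\qquad \E(\theta_\perp^\top\tilde\theta_\perp)^2\le\beta .
\end{equation}
Since $|\hat\theta^\top\theta|\le\sqrt{q_t}+|\hat\theta^\top\theta_\perp|$, Markov's inequality gives the claim on $\hat\theta$.

Let $r_\theta=f_\theta-\E_x[f_\theta\mid P_Vx]$. In $L^2(x)$ we have $\langle r_\theta,r_{\tilde\theta}\rangle=F(\theta^\top\tilde\theta)-F(\theta_V^\top\tilde\theta_V)$. The noise $\sigma\zeta$ gives $f_j^2\le(1+\sigma^2)^{-j}\E y^2$, so $F$ is Lipschitz on $[-1,1]$. By \eqref{eq:spread},
\[
\E\langle\hat f,r_\theta\rangle^2\le\|\hat f\|^2\big(\E\langle r_\theta,r_{\tilde\theta}\rangle^2\big)^{1/2}\le C\sqrt\beta\,\|\hat f\|^2 .
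\]
Also $\RP(\hat f)\ge\|r_\theta\|^2-2\langle\hat f,r_\theta\rangle$ and $\|r_\theta\|^2=\mathcal E(q_t)$. If $\|\hat f\|^2\le4F(1)$, Markov's inequality concludes. Otherwise $\RP(\hat f)\ge F(1)\ge\mathcal E(q_t)$. \qed

\paragraph{Proof of Lemma \ref{lem:step}.} If $q_t>\bar q$, take $\epsilon_t=0$ and use \eqref{eq:M}. For the other case, condition on $\mathcal F_t$, keep the notation of the last proof, and drop the index $t$. Let $\tilde g(x,u)=\E[g(x,y)\mid x,u]$, and let $\phi_s$ be minus the derivative of the $\N(0,s^2)$ density. We compare the matrices
\[
M(\theta)=\E_x\!\int\tilde g(x,u)\,x^\top\phi_\sigma(u-x^\top\theta)\,\mathrm du,\qquad
\bar M(\theta)=\E_x\!\int\tilde g(x,u)\,x^\top\phi_{s_q}(u-x^\top\theta_V)\,\mathrm du .
\]
If $U=U(I-\Pi)$ and $\|U\|_F=1$, then $Ux$ is independent of $x^\top\theta_V$. Hence
\[
\langle\bar M,U\rangle=\E_x\!\int g(x,y)^\top Ux\;\partial_a\mathsf P_q(\mathrm dy\mid x^\top\theta_V)\le c\,\E|Ux|\;\E\,k_q(x^\top\theta_V)\le c\,\kappa(q).
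\]
We can therefore take $\epsilon=\|U_\theta\|_F$, where $U_\theta=(M-\bar M)(I-\Pi)\mathbf 1\{q\le\bar q\}$.

Put $m_\theta(x,u)=\phi_\sigma(u-x^\top\theta)-\phi_{s_q}(u-x^\top\theta_V)$ and $\Xi_\theta=(U_\theta x)\,m_\theta$. Use the Hilbert norm $\|\Xi\|^2=\E_x\int|\Xi|^2(1+u^2)\,\mathrm du$. The function $\tilde g$ does not depend on $\theta$, so
\begin{equation}\label{eq:dual}
\E\epsilon^2=\E_x\!\int\tilde g^\top\,\E[\Xi_\theta]\,\mathrm du\le c\sqrt\pi\,\|\E\,\Xi_\theta\| ,
\end{equation}
where $\E$ averages over the conditional law of $\theta$.

Let $e=\theta_\perp/|\theta_\perp|$. Since $s_q^2=\sigma^2+|\theta_\perp|^2$, the function $m_\theta$ has mean zero in the variable $x^\top e$. Thus $m_\theta=\sum_{j\ge1}m_{\theta,j}(P_Vx,u)h_j(x^\top e)$, and
\[
\sum_jj\|m_{\theta,j}\|^2=|\theta_\perp|^2\,\|\phi_\sigma'(u-x^\top\theta)\|^2\le C|\theta_\perp|^2 .
\]
The rows of $U_\theta$ are orthogonal to $V$ and to $e$, so $(U_\theta x)h_j(x^\top e)$ lies in the Wiener chaos of order $j+1$ on $V^\perp$. With $\tilde e$ defined from $\tilde\theta$ and $\rho=e^\top\tilde e$, Wick's formula gives
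\begin{align*}
\langle\Xi_\theta,\Xi_{\tilde\theta}\rangle
&=\sum_{j\ge1}\langle m_{\theta,j},m_{\tilde\theta,j}\rangle\Big(\rho^j\langle U_\theta,U_{\tilde\theta}\rangle+j\rho^{j-1}\langle U_\theta\tilde e,U_{\tilde\theta}e\rangle\Big)\\
&\le C\Big(|\theta_\perp^\top\tilde\theta_\perp|\,\|U_\theta\|_F\|U_{\tilde\theta}\|_F+|U_\theta\tilde\theta_\perp|\,|U_{\tilde\theta}\theta_\perp|\Big).
\end{align*}
Cauchy--Schwarz and \eqref{eq:spread} now yield $\|\E\,\Xi_\theta\|^2\le C\sqrt\beta\,\E\epsilon^2$. Inserting this in \eqref{eq:dual} gives $\E\epsilon^2\le C\sqrt\beta\,c^2$. \qed

\subsection{Analysis of the whole run}

We compare the true run with a run simulated from a noisy copy of $\theta$. Fix $0<\tau\le\min(1,\sigma/2)$, let $\xi\sim\N(0,\tau^2I_d/d)$ be independent of everything, and put $\theta'=\theta+\xi$. For $v\in\R^d$, let $\mathcal Q_v$ be the following sub-probability measure on samples: $x$ is Gaussian, restricted to $|x|^2\le2d$, and
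\[
u\sim\N\big(x^\top v,\ \sigma^2-\tau^2|x|^2/d\big),\qquad y\sim P_{\textup{out}}(\cdot\mid u).
\]
The variance is reduced so that $\E_\xi\mathcal Q_{\theta'}=\mathcal P_\theta$ on $\{|x|^2\le2d\}$.

\begin{lemma}\label{lem:perturb}
Let $\varphi(x,y)$ be bounded, vector-valued, and zero for $|x|^2>2d$. Put $D(\varphi)=\int\varphi\,\mathrm d\mathcal Q_{\theta'}-\E_\theta\varphi$. Then $\E_\xi D(\varphi)=0$ and
\[
\E_\xi|D(\varphi)|^2\le\frac{C\tau^2}d\E_\theta|\varphi|^2,\qquad
\E_\xi\big|D(\varphi)-\sigma^{-1}\E_\theta[\varphi\,\zeta x^\top]\xi\big|^2\le\frac{C\tau^4}d\E_\theta|\varphi|^2 .
\]
\end{lemma}
\begin{proof}
Put $r=\tau|x|/(\sigma\sqrt d)$ and $G_x=x^\top\xi/(r\sigma)$, which is standard Gaussian for each $x$. Under $\mathcal Q_{\theta'}$, the variable $(u-x^\top\theta)/\sigma$ has law $\N(rG_x,1-r^2)$ given $x$. With $\varphi_j(x)=\E_\theta[\varphi\,h_j(\zeta)\mid x]$, Mehler's formula gives
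\[
D(\varphi)=\sum_{j\ge1}\E_x\big[r^jh_j(G_x)\varphi_j(x)\big].
\]
The terms are centered and orthogonal in $L^2(\xi)$. The first is $\sigma^{-1}\E_\theta[\varphi\zeta x^\top]\xi$. By Bessel's inequality, its second moment is at most $\tau^2\E_\theta|\varphi|^2/(\sigma^2d)$. The second moment of the $j$-th term is
\[
\E_{x,x'}\Big[\Big(\frac{\tau^2x^\top x'}{\sigma^2d}\Big)^j\varphi_j(x)^\top\varphi_j(x')\Big].
\]
The ratio in parentheses is at most $1$ in absolute value on the support. For $j\ge2$, bound its power by its square and use $2|\varphi_j(x)||\varphi_j(x')|\le|\varphi_j(x)|^2+|\varphi_j(x')|^2$. The result is at most $2\tau^4\E_x|\varphi_j|^2/(\sigma^4d)$. Summing over $j$ concludes.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:run}.} The objects $g_t,V_t$ and the vectors $e_j\in V_t$ are fixed functions of $Y_1,\dots,Y_{t-1}$, so they are defined for any sequence of answers. Write $g=(g_1,\dots,g_T)$, so that $|g(z)|\le\nu$.

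\emph{Step 1: the simulated run.} A codeword $W$ is a list $(b_1,\dots,b_J,\alpha_0,\dots,\alpha_J)$ with entries in $d^{-1}\mathbb Z\cap[-1,1]$. With $j_t=\dim V_t$, define
\[
\Delta_t(v,W)=nM_t(v)\Big(\sum_{j\le j_t}b_je_j+\alpha_{j_t}P_{V_t}^\perp v\Big).
\]
Given $v$, draw a uniform codeword $W$ and a Poisson process $\mathcal S$ with intensity $n\mathcal Q_v$. Answer the $t$-th query by $\sum_{z\in\mathcal S}g_t(z)-\Delta_t(v,W)+Z_t$. Let $\tilde L_v$ be the density of the resulting sequence of answers, and let $L_\theta$ be the density of the true sequence given $\theta$. We bound
\[
\ell=\E_\xi\log\frac{L_\theta(Y)}{\tilde L_{\theta'}(Y)}
\]
from both sides, where $(\theta,Y)$ comes from the true run.

\emph{Step 2: variational bounds on the two densities.} Let $w\,\mathcal P_\theta$ be the law of $z_1$ given $(\theta,Y)$. By symmetry, it is also that of each $z_i$. Put
\[
\Lambda=Y-n\E_\theta[wg]=\E[Z\mid\theta,Y],\qquad H(w)=w\log w-w+1\ge0 .
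\]
We omit the Gaussian normalizing constant, which is common to both densities. Then $L_\theta(Y)=\E\exp(-|Y-\sum_ig(z_i)|^2/2)$, with the expectation over $\mathcal P_\theta^{\otimes n}$ at fixed $Y$. Recall the Gibbs variational principle: $\log\E_Pe^f\ge\E_{P'}f-\mathrm{KL}(P'\|P)$, with equality for $P'\propto e^fP$.

For $L_\theta$, use the equality case, in which $P'$ is the conditional law of the dataset. Its divergence from a product measure is at least the sum of the marginal divergences. With Jensen's inequality, this gives
\[
\log L_\theta(Y)\le-n\E_\theta H(w)-\tfrac12|\Lambda|^2 .
\]
For $\tilde L_{\theta'}$, keep one codeword $W$ and take $P'$ to be the Poisson process with intensity $nw\mathcal Q_{\theta'}$. With $\Delta=(\Delta_t(\theta',W))_t$, we get
\[
\log\tilde L_{\theta'}(Y)\ge-n\!\int\! H(w)\,\mathrm d\mathcal Q_{\theta'}-\tfrac12|\Lambda-nD(wg)+\Delta|^2-\frac n2\!\int\! w|g|^2\,\mathrm d\mathcal Q_{\theta'}-C_\beta\log d .
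\]
Here $W$ may depend on $(\theta,Y,\xi)$, while $w,g,\Lambda$ do not depend on $\xi$. Averaging over $\xi$ gives
\begin{equation}\label{eq:mf}
\ell\le\tfrac12\E_\xi|nD(wg)-\Delta|^2+\Lambda^\top\E_\xi\Delta+\tfrac12n\nu^2+C_\beta\log d .
\end{equation}
The last two terms are $o(d)$.

\emph{Step 3: the upper bound.} We can write $\Pi_t\xi=\sum_{j\le j_t}b_j^*e_j+\alpha^*_{j_t}P_{V_t}^\perp\theta$, where $b_j^*=e_j^\top\xi$ and
\[
\alpha_{j_t}^*=\mathbf 1\{q_t\le\bar q\}\,\xi^\top P_{V_t}^\perp\theta/(1-q_t).
\]
Given $(\theta,Y)$, these coefficients are centered Gaussians with variance at most $C\tau^2/d$. Choose $W$ by rounding each to the nearest allowed value, with unused entries set to zero. The rounding errors are $O(1/d)$ in $L^4(\xi)$, and $|\xi|$ is $O(\tau)$ in $L^4(\xi)$. By \eqref{eq:M},
\begin{equation}\label{eq:code}
\E_\xi|\Delta_t-nM_t(\theta)\Pi_t\xi|^2\le C_\beta n^2c_t^2\big(\tau^4/d+1/d^2\big).
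\end{equation}
In particular $\E_\xi|\Delta|^2\le C_\beta d$. The vector $\E_\xi\Delta_t$ is a function of $(\theta,Y_1,\dots,Y_{t-1})$. Thus $Z^\top\E_\xi\Delta$ is a sum of martingale differences with variance $O(d)$. Its conditional expectation $\Lambda^\top\E_\xi\Delta$ is therefore $O_{\mathbb P}(\sqrt d)$.

Next, let $L,L'$ be the densities of $Y$ under adjacent datasets, with differing samples $z,z'$. Completing the square at each step writes $L^2/L'$ as $\exp(\sum_t|g_t(z)-g_t(z')|^2)$ times a probability density. Hence $\int L^2/L'\le e^{4\nu^2}$. By Bayes' rule and joint convexity of this integral,
\begin{equation}\label{eq:w}
\E\big[\E_\theta(w-1)^2\big]\le e^{4\nu^2}-1=o(1).
\end{equation}

Split $D(wg)=D(g)+D((w-1)g)$. By Lemma \ref{lem:perturb}, \eqref{eq:code} and \eqref{eq:w}, the vector $nD(wg)-\Delta$ is within $\sqrt d\,(C_\beta\tau^2+o_{\mathbb P}(1))$ in $L^2(\xi)$ of
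\[
\big(nM_t(\theta)(I-\Pi_t)\xi\big)_{t\le T}.
\]
This last vector has second moment $\tau^2d\,\mathcal I$, and $\mathcal I\le C$. Thus \eqref{eq:mf} becomes
\begin{equation}\label{eq:upper}
\ell\le\frac{\tau^2d}2\big(\mathcal I+C_\beta\tau+o_{\mathbb P}(1)\big).
\end{equation}

\emph{Step 4: the lower bound.} Let $\chi$ be the squared cosine of the angle between the vector $P_{\theta'}^\perp\theta$ and the subspace $P_{\theta'}^\perp V_{T+1}$. Set $\chi=0$ if this subspace is trivial.

Suppose first that $Y$ is drawn from $\tilde L_{\theta'}$. Given $(\theta',Y)$, the direction of $P_{\theta'}^\perp\theta$ is then uniform. So $\chi$ is zero or has law $\mathrm{Beta}(j/2,(d-1-j)/2)$ for some $j\le J$. In either case $\E e^{d\chi/2}\le d^J$ for large $d$. Changing measure, the true run satisfies
\[
\E\big[e^{d\chi/2}\tilde L_{\theta'}(Y)/L_\theta(Y)\big]\le d^J .
\]
Apply Markov's inequality over $(\theta,Y)$ and Jensen's inequality over $\xi$. With high probability,
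\[
\ell\ge\frac d2\E_\xi\chi-(J+1)\log d .
\]

In the true run, $\xi$ is independent of $(\theta,Y)$. Put $q=q_{T+1}$ and, if $q>0$, let $e=P_{V_{T+1}}\theta/\sqrt q$. Up to $o_{\mathbb P}(1)$ we have $\theta^\top\theta'=1$, $|\theta'|^2=1+\tau^2$ and $e^\top\theta'=\sqrt q$. The angle between $P_{\theta'}^\perp\theta$ and $P_{\theta'}^\perp e$ therefore gives
\[
\E_\xi\chi\ge\frac{\tau^2q}{1+\tau^2-q}-o(1),
\]
which also holds trivially for $q=0$. With \eqref{eq:upper}, we obtain $q/(1+\tau^2-q)\le\mathcal I+C_\beta\tau+o_{\mathbb P}(1)$. Since $\tau$ is arbitrarily small, the lemma follows. \qed

\subsection{Conclusion of the proof}\label{sec:conclude}

\paragraph{Proof of Theorem \ref{thm:gd}(a).} Fix an integer $K$. A query $g_t$ can be replaced by the two queries $\sqrt a\,g_t$ and $\sqrt{1-a}\,g_t$, since the same linear combination of their answers reproduces $Y_t$. After such splitting, and padding with zero queries, the run consists of $K$ blocks, each with $\sum c_t^2=\nu^2/K$. Let $q^{(k)}$ be the value of $q_t$ just after block $k$.

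By Lemmas \ref{lem:subspace} and \ref{lem:step}, $\sum_t\epsilon_t^2\le\beta^{1/4}\nu^2$ with probability at least $1-C\beta^{1/4}$. Apply Lemma \ref{lem:run} to the algorithm stopped after block $k$, for each $k\le K$. Both $q_t$ and $\bar\kappa$ are nondecreasing, and block $k$ contributes at most $C/K$. So, with probability at least $1-C\beta^{1/4}-o(1)$,
\[
\gamma(q^{(k)}\wedge\bar q)\le\eta'+\frac{\lambda^2}K\sum_{1\le j<k}\bar\kappa(q^{(j)})^2\quad\text{for all }k\le K,
\qquad\eta'=C(K^{-1}+\beta^{1/8}).
\]
Let $\Gamma$ solve $\Gamma'=\kappa(\Gamma/(1+\Gamma))^2$ with $\Gamma(0)=\eta'$. Then $\Gamma(\lambda^2)\to\gamma(\qg)$ as $\eta'\to0$. If $\kappa(0)>0$, this follows by separation of variables. If $\kappa(0)=0$, it follows from $\kappa(q)^2\le Cq$ (Lemma \ref{lem:kappa}).

For small $\eta'$ we thus have $\Gamma(\lambda^2)<\gamma(\bar q)$. Induction on $k$, using the monotonicity of $\kappa$, gives $\gamma(q^{(k)})\le\Gamma(k\lambda^2/K)$. Now apply Lemma \ref{lem:subspace} at the final time, and let $K\to\infty$ and $\beta\to0$. \qed

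\paragraph{Proof of Theorem \ref{thm:gd}(b).} If $\kappa(0)=0$, the constant predictor $f_0$ suffices. Otherwise fix a large $K$, and put $h=\lambda/\sqrt K$ and $\gamma_0=0$. Given $\gamma_k$, let $\rho_k^2=\gamma_k/(1+\gamma_k)$ with $\rho_k\ge0$. By Lemma \ref{lem:pop}, there is a smooth $\psi_k$ with $|\psi_k|\le1$ such that
\[
\E_\theta[\psi_k(y,x^\top v)x]=a_k\theta+b_kv\quad\text{when } |v|=1,\ v^\top\theta=\rho_k,
\qquad |a_k-\kappa(\rho_k^2)|\le1/K .
\]
Set $\gamma_{k+1}=\gamma_k+h^2a_k^2$.

Start from $\vartheta_0=0$ and a fixed unit vector $v_0$. With $\mathrm{clip}(a)=a/\max(1,|a|)$, run for $k<K$
\[
g_k(x,y)=\frac\nu{\sqrt K}\,\mathrm{clip}\Big(\frac{\psi_k(y,x^\top v_k)\,x}{\sqrt d}\Big),\qquad
\vartheta_{k+1}=\vartheta_k+ha_k\Big(\frac{Y_k}{\sqrt d}-hb_kv_k\Big),
\]
and put $v_{k+1}=\vartheta_{k+1}/|\vartheta_{k+1}|$. This is DP-GD on a single neuron, with a time-dependent loss and weight decay.

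With high probability, clipping multiplies every term by $1-o(1)$, and $\op X\le2\sqrt n$. It therefore changes $Y_k/\sqrt d$ by $o(1)$. If $v_k^\top\theta\to\rho_k$ in probability, Lemmas \ref{lem:pop} and \ref{lem:unif} give
\[
Y_k/\sqrt d=h(a_k\theta+b_kv_k)+Z_k/\sqrt d+o_{\mathbb P}(1).
\]
By induction, $\vartheta_k=\gamma_k\theta+\sum_{j<k}ha_jZ_j/\sqrt d+o_{\mathbb P}(1)$. The sum has law $\N(0,\gamma_kI_d/d)$, so indeed $v_k^\top\theta\to\rho_k$.

Since $\kappa$ is continuous and bounded below, the integral in \eqref{eq:curves} over $[\rho_k^2,\rho_{k+1}^2]$ is $(1+o(1))\lambda^2/K$, uniformly in $k$ as $K\to\infty$. Hence $\rho_K^2\to\qg$. Output $\hat\theta=v_K$ and the predictor in \eqref{eq:plug} with $q=\rho_K^2$. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:proof2}

\subsection{Analysis of an arbitrary private algorithm}

Put $\mu'=(e^{\mu^2}-1)^{1/2}=(1+o(1))\mu$. For adjacent $S,S'$ and a function $\varphi$ of the output with $|\varphi|\le M$, we have
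\begin{equation}\label{eq:shift}
\E_S\varphi-\E_{S'}\varphi\le\mu'(\E_{S'}\varphi^2)^{1/2}+2M\delta .
\end{equation}
To see this, let $\varphi^*$ be nondecreasing and such that $\varphi^*(G_0)$ has the law of $\varphi$ under $S'$. Apply the definition of GDP to $\{\varphi>t\}$ and integrate over $t$. This gives $\E_S\varphi\le\E\varphi^*(G_0+\mu)+2M\delta$. Since $\E\varphi^*(G_0+\mu)=\E[\varphi^*(G_0)e^{\mu G_0-\mu^2/2}]$, Cauchy--Schwarz gives \eqref{eq:shift}.

\paragraph{Proof of Theorem \ref{thm:opt}(a).} Let $V$ be a subspace of bounded dimension computed from the output. Put $Q=|P_V\theta|^2$ and $v=P_\theta^\perp P_V\theta$. As a vector field on the sphere, $v$ has $|v|^2=Q(1-Q)$ and divergence $\dim V-dQ$. The score of the variables $(x_i,u_i)_i$ with respect to $\theta$ is $\sum_i\zeta_ix_i/\sigma$. Integration by parts on the sphere gives
\begin{equation}\label{eq:stein}
d\,\E Q-\E\dim V=\sum_{i=1}^n\E[\zeta_i\,x_i^\top v]/\sigma .
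\end{equation}

Fix $i$, and condition on $\theta$, on $x_i$ and on the other samples. Let $a=x_i^\top\theta$ and $m(y)=\E[x_i^\top v\mid y_i=y]$. The output depends on $\zeta_i$ only through $y_i$. So the conditional value of the $i$-th term is
\[
\int m(y)\,\partial_a\mathsf P_1(\mathrm dy\mid a)\le\tfrac12k_1(a)\sup_{y,y'}|m(y)-m(y')| .
\]
Let $\tilde v$ be the value of $v$ when $z_i$ is replaced by an independent sample. Apply \eqref{eq:shift} to $x_i^\top v$ and then to $(x_i^\top v)^2$. Under the same conditioning, the supremum is at most
\[
\mu'\Big(\E(x_i^\top\tilde v)^2+\mu'\big(\E(x_i^\top\tilde v)^4\big)^{1/2}+2\delta|x_i|^2\Big)^{1/2}+2\delta|x_i| .
\]
Since $\tilde v\perp\theta$, the variable $x_i^\top\tilde v$ has law $\N(0,|\tilde v|^2)$ given $(\theta,\tilde v,a)$. Also $|\tilde v|$ is independent of $a$ and distributed as $|v|$. Average first given $a$, using Jensen's inequality, and then over $a$. As $\delta\le1/n$ and $d/n\to0$, \eqref{eq:stein} becomes
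\[
\E Q\le\lambda\kappa(1)\big(\E[Q(1-Q)]\big)^{1/2}+o(1)\le\lambda\kappa(1)\big(\E Q\,(1-\E Q)\big)^{1/2}+o(1).
\]
Hence $\E Q\le\qo+o(1)$. Taking $V=\operatorname{span}(\hat\theta)$ proves the first claim.

For the second, take $V$ from Lemma \ref{lem:subspace}, applied to the $\sigma$-field of the output. Suppose that $\RP(\hat f)\le\mathcal E(\qo)-\eta$ with high probability. The function $\mathcal E$ is nonincreasing and Lipschitz. For small $\beta$, we then get $Q\ge\qo+\eta/C$ with probability at least $1-C\beta^{1/4}-o(1)$. This contradicts the bound on $\E Q$. \qed

\subsection{An optimal private algorithm}\label{sec:alg}

We construct an estimator within $o(1)$ of $\theta$ whose sensitivity is close to $2\sqrt d/(n\kappa(1))$. We may assume $\kappa(1)>0$. Choose $\psi$ in Lemma \ref{lem:pop} with $A(1)$ positive and as close to $\kappa(1)$ as desired. For unit $v$ and $\rho=v^\top\theta$, define
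\[
\Psi_\theta(v)=\frac{\E_\theta[\psi(y,x^\top v)x]-B(1)v}{A(1)}=\frac{A(\rho)\theta+(B(\rho)-B(1))v}{A(1)} .
\]
Then $\Psi_\theta(\theta)=\theta$. Since $1-\rho=|v-\theta|^2/2$, the map $\Psi_\theta$ is $Cr$-Lipschitz on the cap $\{|v-\theta|\le r\}$.

Call the model symmetric if $(x,y)$ has the same law under $\theta$ and $-\theta$. In that case $F$ is even. Otherwise the linear functional $\psi\mapsto(\E_\theta-\E_{-\theta})[\psi(y,x^\top\theta)x^\top\theta]$ is not zero. After an arbitrarily small change of $\psi$, we may then assume that $|\Psi_\theta(\theta)-\Psi_{-\theta}(\theta)|$ is a positive constant.

Write $\hat x=x/|x|$, with $\hat 0=0$. Let $X_I$ and $\hat X_I$ have rows $x_i$ and $\hat x_i$, $i\in I$. For a sequence $\eta_d\to0$, call a dataset \emph{$\theta$-good} if:
\begin{enumerate}
\item[(i)] $|x_i|^2\le(1+\eta_d)d$ for all $i$, and $|\hat x_i^\top\hat x_j|<d^{-1/4}$ for $i\ne j$;
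\item[(ii)] $\op{\hat X_I}\le2$ if $|I|\le d^{2/3}$, and $\op{X_I}^2\le\eta_dn$ if $|I|\le nd^{-1/4}$;
\item[(iii)] the map $v\mapsto\frac1n\sum_i\psi(y_i,x_i^\top v)x_i-\E_\theta[\psi(y,x^\top v)x]$ has supremum norm and Lipschitz constant at most $\eta_d$ on the sphere.
\end{enumerate}
If $\eta_d\to0$ slowly enough, the data are $\theta$-good with high probability, by Gaussian tail bounds and Lemma \ref{lem:unif}. Put $k=\lceil nd^{-7/8}\rceil$. Call $S$ \emph{$\theta$-admissible} if it differs from a $\theta$-good dataset in at most $k+1$ samples, and call these samples outliers.

To control the outliers, we reduce the weight of aligned inputs. For any dataset, put
\begin{gather*}
a_{ij}=|\hat x_i^\top\hat x_j|\,\mathbf 1\{|\hat x_i^\top\hat x_j|\ge d^{-1/4}\},\qquad
t_0=1+(k+1)d^{-1/4},\qquad t_i=t_0+\sum_{j\ne i}a_{ij},\\
L=\Big(\frac n{dt_0}\Big)^{1/2},\qquad
\omega_i=\mathbf 1\{|x_i|^2\le(1+\eta_d)d\}\Big(1-\frac{\log(t_i/t_0)}{\log L}\Big)_+,\\
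\Psi_S(v)=\frac1{A(1)}\Big(\frac1n\sum_i\omega_i\psi(y_i,x_i^\top v)x_i-B(1)v\Big).
\end{gather*}
Note that $L\to\infty$. In the next two lemmas, each $o(1)$ is a deterministic sequence, independent of the datasets.

\begin{lemma}\label{lem:filter}
If $S$ is $\theta$-admissible, then $\Psi_S-\Psi_\theta$ has supremum norm and Lipschitz constant $o(1)$. If $S,S'$ are adjacent and $\theta$-admissible, then
\[
\sup_v|\Psi_S(v)-\Psi_{S'}(v)|\le(2+o(1))\frac{\sqrt d}{nA(1)} .
\]
\end{lemma}
\begin{proof}
By (ii), a unit vector has absolute inner product at least $d^{-1/4}$ with at most $4\sqrt d$ of the good $\hat x_i$. So $O(k\sqrt d)\le nd^{-1/4}$ good samples are removed or have weight below one. By (ii) again, they change the map and its Jacobian by $o(1)$.

Let $O$ be the set of outliers. They change the map by $O(k\sqrt d/n)=o(1)$. Diagonal dominance gives
\begin{equation}\label{eq:gram}
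\hat X_O\hat X_O^\top\preceq\operatorname{diag}(t_i)_{i\in O},\qquad\text{equivalently}\qquad\sum_{i\in O}\hat x_i\hat x_i^\top/t_i\preceq I .
\end{equation}
Since $\omega_i>0$ implies $t_i\le Lt_0$, we get $\op{\sum_O\omega_ix_ix_i^\top}\le2dLt_0=2n/L$. The outliers thus change the Jacobian by $o(1)$ as well. With (iii), this proves the first claim.

Suppose that $S$ and $S'$ differ in sample $1$. It suffices to show that deleting this sample from either dataset changes $\sum_i\omega_i\psi(y_i,x_i^\top v)x_i$ by at most $(1+o(1))\sqrt d$. Its own term obeys this bound. For $i\ne1$, the deletion decreases $t_i$ by $a_{i1}\le t_i/2$. The other terms therefore change by $\sum_{i\ne1}b_i\hat x_i$, where
\[
|b_i|\le\frac{3\sqrt d\,a_{i1}}{t_i\log L}.
\]
Using both forms of \eqref{eq:gram}, the outliers contribute a squared norm of at most $\sum_Ot_ib_i^2\le9d/\log^2L$. At most $4\sqrt d$ good samples have $b_i\ne0$. Using (ii) twice, they contribute a squared norm of at most $144d/\log^2L$. Both bounds are $o(d)$.
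\end{proof}

\begin{lemma}\label{lem:fixed}
To every admissible $S$ one can assign a set $\mathcal V(S)$ of unit vectors, depending only on $S$, with the following properties. If $S$ is $\theta$-admissible, $\mathcal V(S)$ consists of one vector $\theta+o(1)$ and, in the symmetric case, a second vector $-\theta+o(1)$. If $S,S'$ are adjacent and $\theta$-admissible, corresponding vectors are within distance $\Delta=(2+o(1))\sqrt d/(nA(1))$.
\end{lemma}
\begin{proof}
Fix a small $r>0$. By Lemma \ref{lem:filter}, $\Psi_S/|\Psi_S|$ maps the cap of radius $r$ around $\theta$ into itself and is a $\frac12$-contraction there. Its unique fixed point in the cap is $\theta+o(1)$. On a cap of radius $o(1)$, its Lipschitz constant is $o(1)$ and $|\Psi_S|=1+o(1)$. The bound $\Delta$ then follows from the second part of Lemma \ref{lem:filter}. In the symmetric case, $S$ is also $(-\theta)$-admissible, and we include the fixed point near $-\theta$.

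It remains to check that this set does not depend on $\theta$. Let $S$ also be $\tilde\theta$-admissible. Then $\sup|\Psi_\theta-\Psi_{\tilde\theta}|=o(1)$, so $\Psi_\theta(\tilde\theta)=\tilde\theta+o(1)$. The map $\Psi_\theta$ commutes with rotations that fix $\theta$. Hence $\Psi_{\tilde\theta}(v)=v+o(1)$ for every $v$ in the connected set
\[
\{v:\ |v|=1,\ v^\top\theta=\tilde\theta^\top\theta\}.
\]
By contraction, every point of this set within distance $r$ of $\tilde\theta$ is within $o(1)$ of it. So the set has diameter $o(1)$, which means $\tilde\theta=\pm\theta+o(1)$. In the non-symmetric case, our choice of $\psi$ excludes the minus sign. Uniqueness of the fixed point in each cap concludes.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:opt}(b).} Let $\mathrm{dist}(S)$ be the Hamming distance from $S$ to the set of datasets that are good for some $\theta$. It has sensitivity one. Put $\mu_0=\mu d^{-1/16}$ and $\mu_1^2=\mu^2-\mu_0^2$. The algorithm is as follows.
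\begin{enumerate}
\item If $\mathrm{dist}(S)>k$ or $\mathrm{dist}(S)+\N(0,\mu_0^{-2})>k/2$, output a fixed unit vector.
\item Otherwise draw $v$ uniformly from $\mathcal V(S)$, and output the normalization $\hat\theta$ of $v+\N(0,\Delta^2I_d/\mu_1^2)$.
\end{enumerate}

Let $S,S'$ be adjacent. If both distances are at most $k$, then both datasets are admissible for a common $\theta$. The first step is $\mu_0$-GDP on this pair. By Lemma \ref{lem:fixed}, the second is a mixture of $\mu_1$-GDP pairs with equal weights, hence $\mu_1$-GDP. Their composition is $\mu$-GDP. Otherwise both distances are at least $k$. Since $k\mu_0\ge d^{1/16}/C$, both runs then give the fixed output except with probability $\exp(-d^{1/8}/C)\le\delta$. The algorithm is thus $(\mu,\delta)$-GDP on all datasets, for large $d$.

With high probability, $\mathrm{dist}(S)=0$ and the test passes. As $d\Delta^2/\mu_1^2\to(\lambda A(1))^{-2}$, we get $|\hat\theta^\top\theta|\to\sqrt q$, where $\gamma(q)=\lambda^2A(1)^2$. The sign is positive unless the model is symmetric, in which case it does not affect \eqref{eq:plug}. Taking $A(1)$ close to $\kappa(1)$ finishes the proof. \qed

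\section{Concluding remarks}

In single-index models, over-parameterization does not lower the price of privacy: a single neuron is as good as any model trained by DP-GD. The price can be lower for algorithms that keep an accurate estimate hidden, and \eqref{eq:curves} says by exactly how much.

The results have limits. Theorem \ref{thm:gd} does not cover mini-batches, correlated noise, or a separate budget for each sample. The algorithm of Theorem \ref{thm:opt} is not claimed to be efficient, and its optimality refers to the Gaussian privacy curve rather than to one pair $(\varepsilon,\delta)$. Both theorems require $\mu\to0$. The case of constant $\mu$, and the later drops of the learning curve at $n\asymp d^l$ discussed in \cite{BM}, are not settled here.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:kappa}
We have $\kappa(q)=\E\,k_q(\sqrt q\,G_0)$ and $k_q\le1/\sigma$. The function $\kappa$ is nondecreasing, and $|\kappa(q)-\kappa(q')|\le C|\sqrt q-\sqrt{q'}|$.
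\end{lemma}
\begin{proof}
For bounded $\varphi$, we have $\int\varphi\,\partial_a\mathsf P_q(\mathrm dy\mid a)=\E[\varphi(y)G_1]/s_q$, where $y$ is drawn from $u=a+s_qG_1$. The supremum over $|\varphi|\le1$ gives the first two claims. For $q<q'$, we have $\mathsf P_q(\cdot\mid a)=\E\,\mathsf P_{q'}(\cdot\mid a+\sqrt{q'-q}\,G_1)$, so convexity of the norm gives monotonicity. Finally, the derivative in $a$ of the $\N(a,s^2)$ density is Lipschitz in $(a,s)$ as an element of $L^1(\R)$, for $s\ge\sigma$. Applying $P_{\textup{out}}$ does not increase total variation, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:pop}
Let $\psi\in C_c^\infty(\R^2)$. There are smooth functions $A,B$ on $[-1,1]$, independent of $d$, such that for all unit vectors $v$,
\[
\E_\theta[\psi(y,x^\top v)x]=A(\rho)\theta+B(\rho)v,\qquad\rho=v^\top\theta .
\]
For each $q$, the supremum of $A(\sqrt q)$ over such $\psi$ with $|\psi|\le1$ is $\kappa(q)$.
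\end{lemma}
\begin{proof}
Write $G_0=x^\top v$ and $u=\rho G_0+sG_1$, with $s^2=\sigma^2+1-\rho^2$. Then $\E[x\mid G_0,G_1]=G_0v+G_1(\theta-\rho v)/s$. The formula thus holds with
\[
A(\rho)=\E[\psi(y,G_0)G_1]/s,\qquad B(\rho)=\E[\psi(y,G_0)G_0]-\rho A(\rho).
\]
These are smooth in $\rho$, because the Gaussian density of $u$ given $G_0$ is smooth in $\rho$ and $s\ge\sigma$. For the last claim, approximate $\operatorname{sign}\E[G_1\mid y,G_0]$ in $L^2$ by functions in $C_c^\infty$ that are bounded by one.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $n/d\to\infty$ and $\psi\in C_c^\infty(\R^2)$. With high probability, for all nonempty $I\subseteq[n]$,
\begin{equation}\label{eq:sub}
\op{X_I}\le\sqrt d+C\sqrt{|I|\log(en/|I|)} .
\end{equation}
Moreover, $R(v)=\frac1n\sum_i\psi(y_i,x_i^\top v)x_i-\E_\theta[\psi(y,x^\top v)x]$ satisfies
\[
\sup_{|v|\le1}\big(|R(v)|+\op{\nabla R(v)}\big)=o_{\mathbb P}(1).
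\]
\end{lemma}
\begin{proof}
The Gaussian bound $\mathbb P(\op{X_I}>\sqrt d+\sqrt{|I|}+t)\le e^{-t^2/2}$ and a union bound over $I$ give \eqref{eq:sub}.

Fix a small $a>0$. For fixed $v$ and unit $e$, the quantities $e^\top R(v)$ and $e^\top\nabla R(v)e$ are averages of centered sub-exponential variables. By Bernstein's inequality, they exceed $a$ in absolute value with probability at most $2e^{-a^2n/C}$. Since $n/d\to\infty$, a union bound over nets gives $|R(v)|+\op{\nabla R(v)}\le Ca$ on an $a$-net of the ball.

If $|v-v'|\le a$, then $|x_i^\top(v-v')|\le\sqrt a$ for all but $Can$ indices. Apply \eqref{eq:sub} to these exceptional indices and to $[n]$. Between $v$ and $v'$, the empirical average and its Jacobian change by at most $C\sqrt a+o(1)$. Their expectations change by at most $Ca$. Letting $a\to0$ concludes.
\end{proof}

\end{document}
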